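# Least modulus for asymptotic tracking over homomorphically encrypted data: a data-rate threshold and the cost of carries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how small the plaintext modulus $q$ can be when a linear process must track a dynamic reference with worst-case error $O(\gamma^k)$, through a controller that only forms affine combinations modulo $q$. The process is noise-free, observable and deadbeat stabilizable, and the regulator equations are solvable. The sensor, the reference providers and the actuator may run arbitrary causal algorithms. For one provider, as in the architecture of Feng and Kim, we give an explicit threshold $q_0$: every larger modulus suffices and no smaller one does. In their example the least modulus is 3, whereas their bound calls for $2^{15}$. We then let the reference be a sum of $N$ separately encrypted signals. For fixed $N$ and $\gamma\to0$, the least modulus is $(N^{\theta}+o(1))q_0$, with an explicit $\theta\in(0,1]$. The lower bound rests on a sumset inequality. It shows that, under every encoding into vectors over $\mathbb Z_q$, error-free addition of $N$ numbers costs at least $\log_2N-o(1)$ guard bits per residue as $q\to\infty$. For $q=2$, we obtain the threshold for every $N$.

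## 1 Introduction

Homomorphic encryption lets an untrusted computer evaluate a control law without reading its signals [2]. All arithmetic then takes place modulo a fixed integer $q$, and the controller cannot round. Unlimited operation has been achieved by re-encrypting the control input [3] and by designing controllers with integer coefficients [4].

Feng and Kim [1] observed that these restrictions are especially severe for asymptotic tracking of a dynamic reference, because the quantized input grows without bound. Their actuator restores the input from its residues by the Cayley–Hamilton theorem, so that a finite modulus suffices. Their bound on $q$ is a sufficient condition for one design. It leaves open which moduli are possible at all.

We answer this question for noise-free processes under Assumption 1 below, allowing arbitrary algorithms at the devices around the controller. We also allow the reference to be the sum of $N$ private signals, such as a leader's trajectory and a confidential offset. The findings are as follows.

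1) For $N=1$, which is the architecture of [1], the threshold for $q$ is the data-rate limit $q_0$. Restricting the controller to modular addition costs nothing.

2) For $N\ge2$, the data-rate limit is not attainable. As the convergence factor $\gamma$ tends to zero, the least modulus is $(N^\theta+o(1))q_0$. Here $\theta$ is the share of the reference among the nonzero modes visible in the tracking error.

3) For $q=2$, the entropy of the reference must be paid for exactly $N$ times.

The value $q_0$ comes from the counting argument behind the data-rate theorems [5, 6]. Those theorems do not involve separate encoders whose messages are merged modulo $q$. Körner and Marton [7] showed how to encode a modular sum separately, but tracking requires a real sum to unbounded precision, and hence carries. The usual remedy is to reserve $\log_2N$ guard bits in each residue, as in secure aggregation [8]. Our main technical result is that, for large $q$, no encoding does asymptotically better.

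In additive combinatorics, [9] minimizes the frequency of carries over choices of digits. Sharp sumset bounds for subsets of an integer hypercube are given in [10]; they concern digit vectors that do not wrap around. Bukh's estimate for sums of dilates [11] points to a sumset exponent $1+c/\log q$, but not to the sharp $c$, which is what determines the factor in the modulus. We obtain the sharp $c$ for arbitrary encodings. The proof adapts the entropy fibring inequality of Green, Manners and Tao [12], and applies it to near-minimizers in the spirit of [13]. Our matching scheme borrows signalling through the process from [14] and the carry rule of rational-base number systems from [15].

Section 2 formulates the problem. Section 3 proves the sumset inequality, the lower bound and the matching construction. Section 4 treats the example of [1], and Section 5 concludes. Two auxiliary lemmas are proved in the Appendix.

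**Notation.** $\mathbb Z_q$ denotes the integers modulo $q\ge2$, represented by $0,\dots,q-1$. Logarithms are natural unless a base is shown. $H$ is Shannon entropy, and $\|\cdot\|$ is the maximum norm in a fixed basis. The spectral radius of a linear map $M$ is $\rho(M)$, and
$$h_\gamma(M):=\sum_\lambda\log\max\{1,|\lambda|/\gamma\},$$
where $\lambda$ runs over the eigenvalues of $M$ with multiplicity. For subsets of an abelian group, $E_1+\dots+E_N$ is the set of all sums with one term from each set.

## 2 Problem formulation

### 2.1 Tracking control of a dynamic reference

Consider the process and the reference
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k),\tag{1}$$
$$v(k)=v_1(k)+\dots+v_N(k),\qquad v_i(k+1)=Sv_i(k),\tag{2}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^w$ and $y,v_i\in\mathbb R^p$. The initial states $x(0),v_1(0),\dots,v_N(0)$ range over unit balls. Other positive radii give the same results.

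**Assumption 1.** The pair $(A,C)$ is observable, $A+BK$ is nilpotent for some $K$, and $\rho(S)\ge1$. There exist $\Gamma,V$ with $\Gamma S=A\Gamma+BV$ and $C\Gamma=I_p$.

These conditions are those used in [1], where the nilpotent choice of $A+BK$ appears in the proof of Lemma 1. We do not need the matrices to be rational.

### 2.2 Control over additively homomorphic encryption

The cryptosystem supports addition of plaintexts and multiplication by constants, both modulo $q$. It is therefore enough to describe the plaintexts. A *scheme with modulus $q$* operates as follows at time $k$.

- The sensor encrypts a vector $\sigma_0(k)$ over $\mathbb Z_q$, computed from $y(0),\dots,y(k)$.
- Provider $i$ encrypts a vector $\sigma_i(k)$ over $\mathbb Z_q$, computed from $v_i(0),\dots,v_i(k)$.
- The controller sends the actuator an encryption of
$$m(k)=m_0(k)+\sum_{i=0}^N\sum_{j=0}^kG_i(k,j)\sigma_i(j)\bmod q\ \in\mathbb Z_q^w.\tag{3}$$
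- The actuator decrypts $m(k)$ and computes $u(k)$ from $m(0),\dots,m(k)$.

The lengths of the $\sigma_i(k)$ and the integer coefficients $m_0,G_i$ are arbitrary but fixed in advance. The maps at the sensor, providers and actuator are arbitrary and deterministic. Both designs in [1] are schemes with $N=1$.

A scheme *has rate* $\gamma\in(0,1]$ if, for some constant $c$,
$$\|y(k)-v(k)\|\le c\gamma^k\quad\text{for all }k\text{ and all initial states.}\tag{4}$$

### 2.3 Carry issue under a finite modulus

Let $A=B=C=S=1$. By time $k$, the actuator must know $v_1+\dots+v_N-x(0)$ to accuracy $O(\gamma^k)$, so counting gives $q\ge1/\gamma$. On the other hand, (3) cannot pass a carry from one residue to the next. If the $N+1$ devices send digits in base $1/\gamma$, avoiding overflow takes $q\approx(N+1)/\gamma$. We will see that neither estimate is right in general: the least modulus is $(N+o(1))/\gamma$.

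To treat the general case, define the $A$-invariant subspace
$$\mathcal X:=\{x:\ CA^kx=S^kCx\text{ for all }k\ge0\}.$$
It contains the modes that the process shares with the reference. By observability, $\mathcal X=\{0\}$ if $A$ and $S$ have no common eigenvalue. Let $A_P$ be the map induced by $A$ on $\mathbb R^n/\mathcal X$, and put
$$h_P:=h_\gamma(A_P),\qquad h_S:=h_\gamma(S),\qquad q_0:=e^{(h_P+h_S)/w}.$$

The unobservable subspace of $(\operatorname{diag}(A,S),[C\ \ {-I_p}])$ is $\{(x,Cx):x\in\mathcal X\}$. Let $Z$ be the quotient by this subspace, $[x,v]$ the class of $(x,v)$, and $F$ the induced map. The surjection $[x,v]\mapsto x+\mathcal X$ intertwines $F$ with $A_P$. Its kernel is $Z^S:=\{[0,v]:v\in\mathbb R^p\}\cong\mathbb R^p$, on which $F$ acts as $S$.

**Objective:** Determine the least modulus $q^*(\gamma)$ for which some scheme has rate $\gamma$.

## 3 Least modulus for encrypted tracking control

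Two exponents appear in the results. Set $\alpha:=1$ if $N=1$, and $\alpha:=N$ if $q=2$. Otherwise set
$$\alpha:=\max_{r\in\mathbb Z_{\ge1}}\left(1+\frac1{\lceil r^{-1}\log_Nq\rceil}\right)^{1/(r+1+\lceil\log_N(3r+3)\rceil)}.\tag{5}$$
Set $\beta:=N$ if $q\le N$, and $\beta:=\min\{N,\log q/\log(q/N)\}$ if $q>N$.

Thus $\alpha=\beta$ when $N=1$ or $q=2$, and $\alpha>1$ whenever $N\ge2$. For fixed $N\ge2$ and $q\to\infty$,
$$\alpha=1+\frac{1+o(1)}{\log_Nq},\qquad\beta=1+\frac{1+o(1)}{\log_Nq}.\tag{6}$$
For $\beta$ this is immediate. For $\alpha$, write $s=\log_Nq$. Every term in (5) is at most $e^{1/s}$, and the term with $r=\lceil\sqrt s\rceil$ equals $e^{(1-o(1))/s}$.

### 3.1 A sumset inequality for addition without carries

An *adding code* consists of a finite nonempty set $P\subset\mathbb R^p$ and maps $f_1,\dots,f_N:P\to\mathbb Z_q^\ell$ such that, for all $\xi_i,\xi_i'\in P$,
$$\sum_if_i(\xi_i)=\sum_if_i(\xi_i')\quad\Longrightarrow\quad\sum_i\xi_i=\sum_i\xi_i'.\tag{7}$$
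In particular, each $f_i$ is injective. We will show that $\sum_if_i(\xi_i)$ takes at least $|P|^\alpha$ values.

Let $\mu=(\mu_1,\dots,\mu_N)$ be a tuple of finitely supported laws on an abelian group. Put
$$\bar H(\mu):=\frac1N\sum_iH(\mu_i),\qquad H^*(\mu):=\max H(X_1+\dots+X_N),$$
where the maximum is over all couplings with $X_i\sim\mu_i$. For a number $\omega$, let
$$D(\mu):=H^*(\mu)-\omega\bar H(\mu).$$
This quantity is unchanged by permuting or translating the $\mu_i$. Call a tuple of finite sets $(E_1,\dots,E_N)$ *$\omega$-expanding* if $D(\mu)\ge0$ whenever each $\mu_i$ is supported on $E_i$. Images and products of tuples are taken componentwise.

**Lemma 1.**

(a) If $\mu$ is supported on an $\omega$-expanding tuple and $\pi$ is a group homomorphism, then $D(\pi\mu)\le D(\mu)$.

(b) A product of $\omega$-expanding tuples is $\omega$-expanding.

(c) $D(\mu\otimes\mu')\le D(\mu)+D(\mu')$.

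**Proof.** Let $W=(W_1,\dots,W_N)$ be a coupling attaining $H^*(\pi\mu)$. Let $\mu_i^W$ be $\mu_i$ conditioned on $\pi=W_i$. Given $W$, draw $(X_1,\dots,X_N)$ from a coupling attaining $H^*(\mu^W)$. Then $X_i\sim\mu_i$ and $\pi(\sum X_i)=\sum W_i$. Hence
$$H^*(\mu)\ge H\Big(\sum W_i\Big)+H\Big(\sum X_i\,\Big|\sum W_i\Big)\ge H^*(\pi\mu)+\mathbb E\,H^*(\mu^W).$$
The chain rule gives $\bar H(\mu)=\bar H(\pi\mu)+\mathbb E\,\bar H(\mu^W)$, so
$$D(\mu)\ge D(\pi\mu)+\mathbb E\,D(\mu^W).\tag{8}$$

In (a), $\mu^W$ is supported on the same sets as $\mu$, so the last term is nonnegative. For (b), let $\pi$ be the projection onto the first of two factors. Each $\mu^W$ is then a translate of a tuple supported on the second factor, and both terms in (8) are nonnegative. Part (c) holds because the entropy of a pair is at most the sum of the two entropies. ∎

Fix an adding code with $N\ge2$ and $|P|\ge2$. Let $E_i\subset U:=\mathbb R^p\times\mathbb Z_q^\ell$ be the graph of $f_i$. From now on,
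$$\omega:=\inf H^*(\mu)/\bar H(\mu),$$
taken over all $\mu$ supported on $(E_1,\dots,E_N)$ with $\bar H(\mu)>0$. Then $1\le\omega\le N$, and $(E_1,\dots,E_N)$ is $\omega$-expanding.

Choose a sequence of such tuples $\mu$ along which $D(\mu)/\bar H(\mu)\to0$. For each of them, let $T_1,T_2,\dots$ be independent with law $\mu_1*\dots*\mu_N$. For a finite vector $a$ of nonnegative integers, define
$$\psi(a):=\limsup\frac{H(a\cdot T)}{\bar H(\mu)},\qquad a\cdot T:=\sum_ja_jT_j,$$
along the sequence. This is finite, since $H(T_j)\le N\bar H(\mu)$.

Write $a\preceq a'$ if the nonzero entries of $a$ form a submultiset of the entries of $a'$. Adding an independent variable cannot decrease entropy, so $a\preceq a'$ implies $\psi(a)\le\psi(a')$.

**Lemma 2.**

(a) $\psi(1)\le\omega$.

(b) If $a=a^1+\dots+a^N$ and $a^i\preceq a'$ for every $i$, then $\psi(a)\le\omega\psi(a')$.

(c) If $b,\kappa$ are positive integers with $b^\kappa\ge q$, then $\psi(\nu,b,1)\ge1+1/\kappa$ for some $\nu\in\{0,\dots,b\}$.

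**Proof.** (a) The independent coupling gives $H(T_1)\le H^*(\mu)$.

(b) Let $a'$ have length $L$, and let $\eta$ be the law of $a'\cdot T$. Take the product of all $N$ cyclic shifts of the tuple $\mu$, and then the product of $L$ copies of the result. This is a tuple $\tilde\mu$ of laws on $U^{LN}$. By Lemma 1(b) and (c), it is supported on an $\omega$-expanding tuple, and $D(\tilde\mu)\le LN\,D(\mu)$.

The homomorphism $(z_{j,t})\mapsto\sum_{j=1}^La_j'\sum_{t=1}^Nz_{j,t}$ maps every component of $\tilde\mu$ to $\eta$. Lemma 1(a) therefore gives
$$H^*(\eta,\dots,\eta)\le\omega H(\eta)+LN\,D(\mu).\tag{9}$$

Append coordinates to the $a^i$, and place in them the entries of $a'$ that each $a^i$ lacks. This gives vectors $\hat a^i$ of a common length, each a rearrangement of $a'$ up to zeros. The variables $\hat a^i\cdot T$ all have law $\eta$, so they form a coupling of $(\eta,\dots,\eta)$. Their sum is $a\cdot T$ plus an independent variable. Thus $H(a\cdot T)\le H^*(\eta,\dots,\eta)$. Divide (9) by $\bar H(\mu)$ and take the upper limit.

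(c) By induction on $\kappa$, the numbers $\sum_{i=1}^\kappa\nu_i(-b)^{\kappa-i}$ with $\nu_i\in\{0,\dots,b\}$ form a set of consecutive integers. This set contains $0$ and one of $\pm b^\kappa$. We can therefore choose the $\nu_i$ so that the sum is $q$ or $-q$.

Let $\mu_j$ be a component of $\mu$ with largest entropy, and let $X_0,\dots,X_\kappa$ be independent with law $\mu_j$. Define
$$Y_1:=\nu_1X_0+X_1,\qquad Y_i:=\nu_iX_0+bX_{i-1}+X_i\quad(2\le i\le\kappa).$$
Telescoping gives
$$\sum_{i=1}^\kappa(-b)^{\kappa-i}Y_i=\pm qX_0+X_\kappa.$$
The $\mathbb Z_q^\ell$-component of the right side is that of $X_\kappa$. It determines $X_\kappa$, because $f_j$ is injective. The real component then determines $X_0$, and the $Y_i$ give the remaining $X_i$ in turn. Hence
$$(\kappa+1)\bar H(\mu)\le H(X_0,\dots,X_\kappa)\le\sum_{i=1}^\kappa H(Y_i)\le\sum_{i=1}^\kappa H(\nu_iT_1+bT_2+T_3).$$
The last step holds because $\nu_iT_1+bT_2+T_3$ is distributed as $Y_i$ plus an independent variable. It follows that $\sum_i\psi(\nu_i,b,1)\ge\kappa+1$, which proves (c). ∎

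We now compare the growth permitted by (b) with the growth forced by (c).

**Theorem 1.** Every adding code satisfies
$$|f_1(P)+\dots+f_N(P)|\ge|P|^\alpha.$$

**Proof.** The cases $N=1$ and $|P|=1$ are immediate.

Suppose $q=2$ and the left equality in (7) holds. Since $z=-z$ in $\mathbb Z_2^\ell$, it still holds after exchanging $\xi_j$ and $\xi_j'$. Applying (7) before and after the exchange gives $\xi_j=\xi_j'$. Thus all $|P|^N$ sums are distinct.

In the remaining case, let $\mu_i$ be uniform on $E_i$. By (7),
$$\log|f_1(P)+\dots+f_N(P)|=\log|E_1+\dots+E_N|\ge H^*(\mu)\ge\omega\log|P|.$$
It remains to show that $\omega\ge\alpha$.

Call a vector a *$j$-block* if its entries lie in $\{t,t+1\}$ for some integer $0\le t<N^j$. We claim that, for $j\ge1$, a $j$-block of length $l$ is a sum of $N$ vectors $a^i\preceq a'$, where $a'$ is a $(j-1)$-block of length $l+1$.

To see this, put $t'=\lfloor t/N\rfloor$. Each entry is $Nt'$ plus an excess between $0$ and $N$. Start with $N$ vectors whose entries all equal $t'$. Go through the entries, and deal out the units of excess to the $N$ vectors in one continuing cyclic order. Each vector receives at most one unit per entry. In total, each receives $g$ or $g+1$ units, for some $g\le l$. The vector $a'$ with $g+1$ entries $t'+1$ and $l-g$ entries $t'$ proves the claim.

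Fix $r\ge1$, and put $b=N^r$ and $\kappa=\lceil r^{-1}\log_Nq\rceil$. The vector $(\nu,b,1)$ of Lemma 2(c) consists of three $r$-blocks of length one. Apply the claim to the three blocks simultaneously, $r$ times. By Lemma 2(b),
$$\psi(\nu,b,1)\le\omega^r\psi(\mathbf 1_{3r+3}),$$
where $\mathbf 1_l$ is the vector of $l$ ones.

The vector $\mathbf 1_{N^{j+1}}$ is a sum of $N$ vectors having $N^j$ ones each. Lemma 2(a) and (b) thus give $\psi(\mathbf 1_{N^j})\le\omega^{j+1}$. Altogether,
$$1+1/\kappa\le\omega^{r+1+\lceil\log_N(3r+3)\rceil}.$$
Maximizing over $r$ yields $\omega\ge\alpha$. ∎

**Remark 1.** The sumset has at most $q^\ell$ elements. For fixed $N$ and $q\to\infty$, Theorem 1 and (6) therefore give
$$\ell^{-1}\log_2|P|\le\log_2q-\log_2N+o(1),$$
uniformly in $\ell$. Ordinary digits in base $\lceil q/N\rceil$ form an adding code with $|P|\ge(q/N)^\ell$. So guard bits are asymptotically optimal, and the first-order term of $\alpha$ in (6) cannot be improved.

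### 3.2 Lower bound on the modulus

We need the following lattice form of the usual packing estimate. It is proved in the Appendix.

**Lemma 3.** Let $M$ be a linear map on a finite-dimensional real space, $\Omega$ a bounded neighbourhood of $0$, and $c>0$. There is $c'>0$ with the following property. For each $k$, there exist a subgroup $\Lambda$ and a finite set $P\subset\Omega$, contained in one coset of $\Lambda$, such that
$$|P|\ge c'e^{kh_\gamma(M)},\qquad\|M^k\xi\|>c\gamma^k\quad\text{for all }\xi\in\Lambda\setminus\{0\}.$$

**Theorem 2.** If a scheme with modulus $q$ has rate $\gamma$, then
$$w\log q\ge h_P+\alpha h_S.\tag{10}$$

**Proof.** Fix $k$ and put $\ell=w(k+n+p)$. Call $(m(0),\dots,m(k+n+p-1))\in\mathbb Z_q^\ell$ the *record*.

Suppose two initial conditions produce the same record. Let $\Delta x$ and $\Delta v$ be the differences of their values of $x(0)$ and $v(0)$. The inputs agree, so (4) gives
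$$\|CA^j\Delta x-S^j\Delta v\|\le2c\gamma^j\qquad(j\le k+n+p).\tag{11}$$
The quotient system on $Z$ is observable. Hence $\|F^k[\Delta x,\Delta v]\|=O(\gamma^k)$, and
$$\|A_P^k(\Delta x+\mathcal X)\|\le c_1\gamma^k\tag{12}$$
with $c_1$ independent of $k$.

Apply Lemma 3 to $A_P$, the image of the unit ball, and the constant $c_1$. Choose representatives in the unit ball to obtain a set $P'$ of process states. By (12), different states in $P'$ never produce the same record, whatever the references are. Apply Lemma 3 also to $S$, the unit ball and the constant $2c$, obtaining $P$ and $\Lambda$.

Now fix $x(0)\in P'$ and let each $v_i(0)$ range over $P$. The sensor's messages up to time $j$ are then functions of $m(0),\dots,m(j-1)$. The messages of provider $i$ are functions of $v_i(0)$. Hence (3) takes the form
$$m(j)-\varphi_j\big(m(0),\dots,m(j-1)\big)=\sum_{i=1}^Nf_{i,j}(v_i(0))\pmod q.\tag{13}$$
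Stack the $f_{i,j}$ into maps $f_i:P\to\mathbb Z_q^\ell$. The left side of (13) is triangular in the record. So the possible records correspond one-to-one with the elements of $f_1(P)+\dots+f_N(P)$.

The $f_i$ form an adding code. Indeed, equal sums give equal records, and (11) with $\Delta x=0$ gives $\|S^k\Delta v\|\le2c\gamma^k$. Since $\Delta v\in\Lambda$, this forces $\Delta v=0$.

By Theorem 1, each $x(0)\in P'$ accounts for at least $|P|^\alpha$ records. Thus
$$q^{w(k+n+p)}\ge|P'|\,|P|^\alpha\ge c_2e^{k(h_P+\alpha h_S)}$$
with $c_2>0$ independent of $k$. Letting $k\to\infty$ proves (10). ∎

**Remark 2.** Re-encryption does not weaken (10). Any function of past messages that the actuator returns to the affine controller, or to the sensor, is absorbed into $\varphi_j$ in (13). The theorem does not cover feedback to the providers, several coprime moduli, or multiplication of two encrypted signals.

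### 3.3 A matching scheme

A *slot* is one component of $m(k)$ at one time. It delivers the sum modulo $q$ of one residue from each device. The next lemma shows that the sensor needs no guard space, provided that it can propagate the carries.

**Lemma 4.** Let $q>N$ and $b=q/N$. Suppose the sensor holds $\vartheta_0\in\mathbb R$ and provider $i$ holds $\vartheta_i\in\mathbb R$. They use $L$ slots, and before each slot the sensor knows the sums delivered in the earlier ones. Then the actuator can compute $\hat\vartheta$ with
$$\sum_{i=0}^N\vartheta_i-\hat\vartheta\in[0,N+1)+b^L\mathbb Z.$$
If $\vartheta_0=0$, the sensor does not need to know the earlier sums.

**Proof.** Each device reduces its number modulo the real number $b^L$ and expands it greedily as $\sum_{j<L}d_{i,j}b^j$ plus a remainder in $[0,1)$. The digits are integers with $0\le d_{i,j}<b$. Hence $s_j:=\sum_{i\ge1}d_{i,j}$ lies in $\{0,\dots,q-1\}$.

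In slot $j$, provider $i$ sends $d_{i,j}$ and the sensor sends $d_{0,j}+Nt_j\bmod q$. Here $t_0=0$, and the delivered sum $m_j$ and the next carry $t_{j+1}$ satisfy
$$s_j+d_{0,j}+Nt_j=m_j+qt_{j+1}.$$
The sensor recovers $s_j$ from $m_j$, so it can compute $t_{j+1}$. Since $q=Nb$, the carries telescope:
$$\hat\vartheta:=\sum_{j<L}m_jb^j=\sum_{i=0}^N\sum_{j<L}d_{i,j}b^j-Nt_Lb^L.$$
This proves the first statement. If $\vartheta_0=0$, all $d_{0,j}$ and $t_j$ vanish. ∎

There is no link from the actuator to the sensor, but the process can serve as one. Fix a bijection $\iota:\mathbb Z_q^w\to\{0,\dots,q^w-1\}$ with $\iota(0)=0$. For $g\in\mathbb R^w$, let the actuator apply $u=u^0+u^1$, where
$$u^1(k)=Kx^1(k)+\gamma^k\iota(m(k))g,\qquad x^1(k+1)=Ax^1(k)+Bu^1(k),\qquad x^1(0)=0.\tag{14}$$
Since $A+BK$ is nilpotent, $x^1(k)=O(\gamma^k)$. The state $x^0:=x-x^1$ obeys (1) with input $u^0$. The following lemma is proved in the Appendix.

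**Lemma 5.** Suppose $m(k)=0$ and $u^0(k)=0$ for $k<n$, and each later $u^0(k)$ is a prescribed function of $m(0),\dots,m(k-n)$. Under Assumption 1, $g$ can be chosen so that $y(0),\dots,y(k)$ determine $m(0),\dots,m(k-n)$.

**Theorem 3.** Let Assumption 1 hold. If
$$w\log q>h_P+\beta h_S,\tag{15}$$
then some scheme with modulus $q$ has rate $\gamma$. In this scheme, each device sends $w$ residues per step and the controller only adds them. If $\mathcal X=\{0\}$, the signalling term (14) is not needed.

**Proof.** *Step 1: coordinates.* Decompose $Z=\bigoplus_\varrho Z_\varrho$, where $Z_\varrho$ is the real generalized eigenspace of $F$ for the eigenvalues of modulus $\varrho$. Choose a basis of each $Z^S\cap Z_\varrho$ and extend it to $Z_\varrho$. Call the coordinates along the first group *reference coordinates*, and the others *private coordinates*. Their numbers in $Z_\varrho$ equal the numbers of eigenvalues of modulus $\varrho$ of $S$ and of $A_P$, respectively.

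*Step 2: the actuator.* Divide time into blocks starting at $k_j=j\tau$, with $\tau>n$ to be chosen. All unused slots carry zero, including every slot before $k_1$. Starting from zero, the actuator runs
$$\hat x(k+1)=A\hat x(k)+Bu^0(k),\qquad\hat v(k+1)=S\hat v(k),\qquad u^0=K\hat x+(V-K\Gamma)\hat v.$$

Put $z:=[x^0-\hat x,\,v-\hat v]$. In the first $\tau-n$ steps of block $j\ge1$, the actuator obtains an estimate $\hat z_j$ of $z(k_j)$. At time $k_{j+1}$ it adds $JF^\tau\hat z_j$ to $(\hat x,\hat v)$, where $J$ is a fixed linear right inverse of the quotient map onto $Z$. Between corrections $z$ evolves by $F$, and
$$z(k_{j+1})=F^\tau\big(z(k_j)-\hat z_j\big).\tag{16}$$
The last $n$ steps of each block are idle, so Lemma 5 applies.

By observability, $x(k)=\chi(k)+\chi'(k)$ for $k\ge n$, where $\chi$ is linear in the last $n$ outputs and $\chi'$ is linear in the last $n$ inputs. Therefore
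$$z=[\chi,0]+\sum_{i=1}^N[0,v_i]+[\chi'-x^1-\hat x,\,-\hat v].\tag{17}$$
The sensor knows the first term, provider $i$ knows $[0,v_i]$, and the actuator knows the last term. The providers' terms have zero private coordinates.

*Step 3: transmitting one coordinate.* Let $\zeta_0,\dots,\zeta_N$ be the values of one coordinate in the sensor's and providers' terms of (17) at time $k_j$. For a scale $\Delta>0$, put $\vartheta_i=\zeta_i/\Delta$.

A *lane* consists of $L$ slots spaced $n$ steps apart, where $N$ divides $L$. By Lemma 5, the sensor knows the earlier sums of a lane before each of its slots. One lane determines $\sum\vartheta_i$ up to an error in $[0,N+1)+Q\mathbb Z$, with the following values of $Q$.

- For a private coordinate, the sensor sends $L$ digits in base $q$. This gives $Q=q^L$.
- For a reference coordinate with $q>N$, Lemma 4 gives $Q=(q/N)^L$.
- For a reference coordinate and any $q$, each provider can instead use its own $L/N$ slots in base $q$. The sensor joins provider 1 through Lemma 4 with one provider. This gives $Q=q^{L/N}$.

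The better of the last two choices gives $Q=q^{L/\beta}$.

Suppose the actuator knows $\sum\zeta_i$ to within a predetermined bound $\pm R$, and $Q>2N+2$. Choose $\Delta=4R/Q$. Then $\sum\vartheta_i$ lies in a known interval of length $Q/2$, which removes the ambiguity in $Q\mathbb Z$. The uncertainty becomes $\pm R(2N+2)/Q$.

In $nL$ time steps there is room for $wn$ interleaved lanes. Assign to them the successive bounds $R,\ R(2N+2)/Q,\dots$. These bounds are known in advance, so the lanes can be sent in parallel and decoded in order. Together they divide the uncertainty by $(Q/(2N+2))^{wn}$.

Consequently, dividing the uncertainty by $e^t$, for $t>0$, takes at most $t/(w\log q)+O(1)$ steps for a private coordinate. For a reference coordinate it takes at most $\beta t/(w\log q)+O(1)$ steps. The $O(1)$ terms do not depend on $t$ or $R$.

*Step 4: contraction.* Fix $\varepsilon>0$. For large $\tau$, the norm of $F^\tau$ on each $Z_\varrho$ is at most $(\varrho+\varepsilon)^\tau$. If $\varrho+\varepsilon\le\gamma$, estimate the coordinates in $Z_\varrho$ by zero. Otherwise, use Step 3 to divide the uncertainty of each of them by $((\varrho+\varepsilon)/\gamma)^\tau$.

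Treating the coordinates one after another takes at most
$$\tau\,\frac{h_P+\beta h_S+\delta(\varepsilon)}{w\log q}+O(1)$$
steps, where $\delta(\varepsilon)\to0$ as $\varepsilon\to0$. By (15), we can fix $\varepsilon$ and then $\tau$ so that this is at most $\tau-n$.

Choose $R_0$ such that $\|z(k_1)\|\le R_0\gamma^{k_1}$ for all initial states. Use $R=R_0\gamma^{k_j}$ in block $j$. Then (16) gives $\|z(k_j)\|\le R_0\gamma^{k_j}$ by induction. Hence $z(k)$ and the corrections are $O(\gamma^k)$, uniformly in the initial states.

*Step 5: tracking.* By the regulator equations, $e:=\hat x-\Gamma\hat v$ satisfies $e(k+1)=(A+BK)e(k)+O(\gamma^k)$. Nilpotency gives $e(k)=O(\gamma^k)$. Finally,
$$y-v=Cx^1+Ce+\big(C(x^0-\hat x)-(v-\hat v)\big).$$
The last term is a linear function of $z$, so (4) holds.

If $\mathcal X=\{0\}$, choose the private basis vectors in $\mathbb R^n\times\{0\}$. The sensor's reference coordinates then vanish. By the last statement of Lemma 4, we may take $g=0$. ∎

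Theorems 2 and 3 together give the main conclusion.

**Corollary 1.** Let Assumption 1 hold.

(a) For $N=1$, rate $\gamma$ is attainable with every modulus $q>q_0$ and with no modulus $q<q_0$.

(b) For $q=2$, rate $\gamma$ is attainable if $w\log2>h_P+Nh_S$, and is not attainable if $w\log2<h_P+Nh_S$.

(c) Let $n_S$ and $n_P$ be the numbers of nonzero eigenvalues of $S$ and $A_P$, counted with multiplicity. For fixed $N$, as $\gamma\to0$,
$$q^*(\gamma)=\big(N^\theta+o(1)\big)q_0,\qquad\theta:=\frac{n_S}{n_S+n_P}.$$

**Proof.** Parts (a) and (b) are the cases $\alpha=\beta$. For (c), note that $n_S\ge1$. Hence $q_0\to\infty$ and $h_S/\log q_0\to w\theta$. The case $N=1$ now follows from (a).

For $N\ge2$, write $q=tq_0$ with $t\ge1$ bounded. Conditions (10) and (15) compare $w\log t$ with $(\alpha-1)h_S$ and $(\beta-1)h_S$, respectively. By (6), both quantities tend to $w\theta\log N$. Theorem 3 therefore gives $\limsup q^*/q_0\le N^\theta$. Theorem 2 gives first $q^*\ge q_0$, and then $\liminf q^*/q_0\ge N^\theta$. ∎

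**Remark 3.** The bound in [1, Theorem 1] contains the sum of the absolute coefficients of the characteristic polynomial of $S/\gamma$. This sum is at least the polynomial's Mahler measure $e^{h_S}$. That bound is therefore at least $\|V-K\Gamma\|e^{h_S}/\gamma$, and it also depends on the initial-state bounds. The threshold $q_0$ depends only on $w$, $\gamma$ and the eigenvalues of $S$ and $A_P$.

The smaller modulus has a price. Our scheme moves the model-based computation to the end devices and does not reproduce the particular control input of [1]. Its constant $c$ in (4) may be large, and it uses exact measurements and growing numerical precision. Theorem 2 holds even with all these resources.

## 4 Numerical example

The example in [1] has $w=p=2$ and
$$A=\begin{bmatrix}0&0\\0&0.5\end{bmatrix},\quad B=\begin{bmatrix}1&-1\\0&2\end{bmatrix},\quad C=\begin{bmatrix}0.1&1\\0&0.1\end{bmatrix},\quad S=\begin{bmatrix}1.5&2\\0&1\end{bmatrix}.$$
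Assumption 1 holds because $B$ and $C$ are invertible. Since $A$ and $S$ share no eigenvalue, $\mathcal X=\{0\}$ and no signalling is needed. For $0.5\le\gamma\le1$, we have $h_P=0$ and $h_S=\log(1.5/\gamma^2)$.

At $\gamma=0.5$, Feng and Kim report the sufficient condition $q>16878$, which they round up to $2^{15}$. Their simulation suggests $2^{10}$. Here $q_0=\sqrt6$, so Corollary 1(a) gives
$$q^*(0.5)=3,$$
with two residues per step on every link, as in [1].

For $q=2$, Corollary 1(b) gives the critical rate $\sqrt{1.5}\cdot2^{-1/N}$ for $N\le3$. Its values are about $0.612$, $0.866$ and $0.972$. For $N=4$ we have $1.5^4>2^2$. So when the same reference is split among four providers, no scheme with $q=2$ can even keep the tracking error uniformly bounded.

## 5 Conclusions

For noise-free processes satisfying Assumption 1, we determined the threshold for the modulus in the architecture of [1]. We also showed that summing $N$ encrypted references multiplies the least modulus by $N^\theta+o(1)$ as $\gamma\to0$. No choice of encoding or re-encryption removes this factor, as long as the controller is affine over a single modulus and the providers receive no feedback. The cases of equality in the thresholds remain open, as does the exact exponent for fixed $q\ge3$ and $N\ge2$.

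## Appendix

**Proof of Lemma 3.** Let $W$ be the invariant subspace of $M$ belonging to the eigenvalues of modulus greater than $\gamma$. If $W=\{0\}$, take $P=\Lambda=\{0\}$.

Otherwise, fix a full lattice $\Lambda_0\subset W$ whose nonzero vectors have norm greater than $c$. Put $\Lambda=\gamma^k(M|_W)^{-k}\Lambda_0$. The required separation holds by construction. The covolume of $\Lambda$ is $e^{-kh_\gamma(M)}\operatorname{covol}(\Lambda_0)$. Averaging over translates shows that some coset of $\Lambda$ has at least $\operatorname{vol}(\Omega\cap W)/\operatorname{covol}(\Lambda)$ points in $\Omega$. Take these points as $P$. ∎

**Proof of Lemma 5.** Write $A_K=A+BK$. Suppose first that $CA_K^jB=0$ for all $j$. Feedback does not change the reachable subspace, so this $A$-invariant subspace lies in $\ker C$. Observability gives $B=0$. Then $A$ is nilpotent and $S^k=CA^k\Gamma$, which contradicts $\rho(S)\ge1$.

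Hence there is a least $d\in\{1,\dots,n\}$ with $CA_K^{d-1}B\ne0$. Choose $g$ with $CA_K^{d-1}Bg\ne0$.

Since $u(k)=0$ for $k<n$, the first $n$ outputs determine $x(0)$. Let $k\ge n$, and suppose $m(0),\dots,m(k-d-1)$ are known, which is true for $k=n$. These messages determine $u^0(0),\dots,u^0(k-1)$ and hence $x^0(k)$. By (14),
$$y(k)-Cx^0(k)=\sum_{j=d}^k\gamma^{k-j}\iota(m(k-j))\,CA_K^{j-1}Bg.$$
All terms with $j>d$ are known, so $y(k)$ determines $m(k-d)$. Since $d\le n$, induction completes the proof. ∎
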